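\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}

\newcommand{\alg}{\texttt{Exp3-Res}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\ti}{_{t,i}}
\newcommand{\sumT}{\sum_{t=1}^T}
\newcommand{\sumi}{\sum_{i=1}^N}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A short regret proof for bandits with Erd\H os--R\'enyi side observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial bandits with $N$ arms in which every arm that is not played reveals its loss with an unknown, time-varying probability $r_t$. We give a short proof of the regret theorem of Koc\'ak, Neu and Valko for their algorithm \alg. A single induction shows that the exponential potential of the estimated regrets never exceeds $N$. It needs neither a lemma for summing the learning rates nor a bound on the size of the loss estimates. The published statement loses a factor of $2$ in front of $\sum_t 1/r_t$. We prove it with this factor restored, and we show by an example that it is false as printed. With a simpler loss estimate, the same induction gives the printed bound with the printed constants. For that estimate, the lower bound assumed on $r_t$ can also be dropped.
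\end{abstract}

\section{INTRODUCTION}

An online learner picks one of $N$ arms in each of $T$ rounds and competes with the best fixed arm. Its regret depends on how many of the losses it gets to see: all of them under full information, and only its own in the bandit problem \citep{auer2002nonstochastic}. The side-observation model of \citet{mannor2011from} covers the cases in between by means of a graph on the arms. If the graph of round $t$ is an Erd\H os--R\'enyi graph \citep{alon2013from}, each arm that was not played shows its loss independently with some probability $r_t$.

\citet{kocak2016er} treated the case where $r_t$ is \emph{unknown} and may change in every round. Their algorithm \alg combines exponential weights, an adaptive learning rate and geometric resampling \citep{neu2013efficient}. Their main theorem states that if $r_t\ge\log T/(2N-2)$ for all $t$, then the regret satisfies
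\begin{equation}\label{eq:printed}
R_T\le 2\sqrt{\Bigl(N^2+\sumT\frac1{r_t}\Bigr)\log N}+\sqrt T .
\end{equation}
Their proof, the only one we know of, follows \citet{gyorfi2007sequential}. It compares two potentials, telescopes, and bounds the three resulting terms separately. One of these terms is a sum of second moments weighted by the learning rates. It is handled by a summation lemma of \citet{auer2002adaptive}, together with the fact that no estimate exceeds $N$, which is needed because the learning rate lags one round behind.

Our main contribution is to replace this argument by one invariant. If $\hR\ti$ is the regret against arm $i$ measured with the estimated losses, and $\eta_{t+1}$ is the next learning rate, then
\[
\frac1N\sumi\exp\bigl(\eta_{t+1}\hR\ti\bigr)\le N\qquad\text{for all }t.
\]
The key is to use $e^{-x}\le\sqrt{1+x^2}-x$ in place of the usual quadratic bound. The square root has the same shape as the learning rate, so the growth of the potential in each round is cancelled by the decrease of the rate in that same round. Nothing is left to be summed, and the size of the estimates plays no role. As a by-product, $N^2$ can be replaced by any positive number, both in the algorithm and in the bound. The complete proof for \alg consists of Lemma~\ref{lem:res} and Section~\ref{sec:proof}, and it relies on no outside result.

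One constant in \eqref{eq:printed} has to be corrected. Equation~(6) of \citet{kocak2016er} bounds a second moment by $2/r_t$, while their equation~(7) continues with $1/r_t$. Their argument therefore gives \eqref{eq:printed} with $2/r_t$ in place of $1/r_t$, and this is what we prove for \alg. The printed version cannot be proved: Section~\ref{sec:example} gives an instance on which \alg violates it. We do obtain \eqref{eq:printed} exactly, from the same invariant, once resampling is replaced by counting the side observations. This variant needs no assumption on $r_t$, which answers the first open question of \citet{kocak2016er}.

Several ingredients come from earlier work. Induction on an exponential potential, with Jensen's inequality to change the learning rate, is the method of \citet{chernov2010discounted}; see also \citet{chernov2010note}. Their potential carries a running sum of learning rates, which has to be bounded afterwards. \citet{freund2008new} keep a different potential below a constant. Bounding the regret by $2\log N$ over the last learning rate is the idea behind \texttt{AdaHedge} \citep{derooij2014follow} and its generalization by \citet{orseau2021isotuning}. There the rate is \emph{defined} so that this bound holds, and converting it to second moments takes a further argument and costs a term in the range of the losses. \citet{moulin2025lower} avoid such terms, even for signed losses, by clipping and by using one rate per arm. The step we have not seen before is \eqref{eq:step} below, which shows that for nonnegative losses the plain square-root rate already decreases fast enough in every round.

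The importance weights of our counting estimate, and the bound on its second moment, are those of \citet{seldin2014prediction} for a number of extra observations known in advance. We only add that one may condition on this number when it is random. \citet{esposito2022learning} also normalize by a random count of observations, taken over blocks of rounds, for general observation probabilities that do not change with time.

\section{PROBLEM DEFINITION}

Let $N\ge2$ and $[N]=\{1,\dots,N\}$. Logarithms are natural. The numbers $r_1,\dots,r_T\in[0,1]$ are hidden from the learner, and round $t$ proceeds as follows.
\begin{enumerate}
\item The environment picks losses $\ell\ti\in[0,1]$, $i\in[N]$, possibly depending on the past.
\item The learner draws an arm $I_t$ from a distribution $p_t$ and pays $\ell_{t,I_t}$.
\item Independent Bernoulli$(r_t)$ variables $O\ti$ are drawn for $i\ne I_t$, and $O_{t,I_t}=1$.
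\item The learner sees the pairs $(i,\ell\ti)$ with $O\ti=1$.
\end{enumerate}
The regret is
\[
R_T=\max_{j\in[N]}\E\Bigl[\sumT(\ell_{t,I_t}-\ell_{t,j})\Bigr].
\]
We write $\E_t$ and $\Prob_t$ for conditioning on everything that precedes the draw of $I_t$. Arm $i$ is observed with probability
\[
o\ti=\E_t[O\ti]=p\ti+(1-p\ti)r_t\ge r_t .
\]
The learner cannot compute $o\ti$, so it needs a substitute for the importance weight $1/o\ti$. If $r_t$ is also chosen in view of the past, our proofs are unchanged, and the sums over $t$ in the bounds are replaced by their expectations.

\section{ALGORITHM}\label{sec:alg}

Fix $c>0$. Given loss estimates $\hl\ti\ge0$, define
\[
\hL\ti=\sum_{s\le t}\hl_{s,i},\qquad b_t=\sumi p\ti\hl\ti^{\,2},\qquad V_t=c+\sum_{s\le t}b_s .
\]
The learner plays
\begin{equation}\label{eq:weights}
p\ti\propto\exp\bigl(-\eta_t\hL_{t-1,i}\bigr),\qquad \eta_t=\sqrt{\frac{\log N}{V_{t-1}}}.
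\end{equation}

\alg is the rule \eqref{eq:weights} with $c=N^2$ and the following \emph{resampling estimate}. For each pair $(t,i)$, using fresh randomness, list the arms of $[N]\setminus\{I_t,i\}$ in uniformly random order and run trials $k=1,\dots,N-2$. Trial $k$ succeeds if the $k$th listed arm was observed, or if an independent coin of bias $p\ti$ comes up heads. Let $G\ti$ be the index of the first success, or $N-1$ if there is none, and set
\begin{equation}\label{eq:res}
\hl\ti=G\ti O\ti\ell\ti .
\end{equation}
We need the same two properties of this estimate as \citet{kocak2016er}.

\begin{lemma}\label{lem:res}
If $r_t\ge\frac{\log T}{2N-2}$, the estimate \eqref{eq:res} satisfies $\ell\ti-1/\sqrt T\le\E_t[\hl\ti]\le\ell\ti$ and $\E_t[b_t]\le2/r_t$.
\end{lemma}

\begin{proof}
Write $o=o\ti$. Whatever the values of $I_t$ and $O\ti$, the trials succeed independently with probability $o$. So $G\ti$ is independent of $O\ti$ and is distributed as a geometric variable with parameter $o$, capped at $N-1$. Summing its tail probabilities,
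\[
\E_t[G\ti O\ti]=o\sum_{k=0}^{N-2}(1-o)^k=1-(1-o)^{N-1},
\]
and $(1-o)^{N-1}\le e^{-r_t(N-1)}\le1/\sqrt T$. The uncapped variable has second moment $(2-o)/o^2$, so $\E_t[\hl\ti^{\,2}]\le2/o\le2/r_t$.
\end{proof}

The rule \eqref{eq:weights} can also be run without resampling. Let $K_t=\sum_{i\ne I_t}O\ti$ be the number of side observations. The \emph{counting estimate} is
\begin{equation}\label{eq:count}
\hl\ti=\frac{O\ti\ell\ti}{q\ti},\qquad q\ti=p\ti+(1-p\ti)\frac{K_t}{N-1}.
\end{equation}
The next lemma is used only for this variant.

\begin{lemma}\label{lem:count}
For every $r_t\in[0,1]$, the estimate \eqref{eq:count} satisfies $\E_t[\hl\ti]=\ell\ti$ and $\E_t[b_t]\le\min\{N,1/r_t\}$.
\end{lemma}

\begin{proof}
Whatever the value of $I_t$, the count $K_t$ is Binomial$(N-1,r_t)$, so the two are independent. Given both, the side observations form a uniform $K_t$-subset of $[N]\setminus\{I_t\}$. Hence $\E_t[O\ti\mid K_t]=q\ti$, and the estimate is unbiased. For $a=K_t/(N-1)$, the function $f(p)=p/(p+(1-p)a)$ is concave on $(0,1]$, so
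\[
\E_t[b_t\mid K_t]\le\sumi f(p\ti)\le Nf(1/N)=\frac N{K_t+1}\le N .
\]
Finally, for $r_t>0$,
\[
\E_t\Bigl[\frac N{K_t+1}\Bigr]=N\int_0^1(1-r_t+r_tz)^{N-1}\,dz=\frac{1-(1-r_t)^N}{r_t}\le\frac1{r_t}.\qedhere
\]
\end{proof}

We can now state the result. With $c=N^2$, part (a) is the theorem of \citet{kocak2016er} with the lost factor restored, and part (b) is the inequality \eqref{eq:printed} as printed.

\begin{theorem}\label{thm:main}
Let $c>0$, and suppose that $r_t\ge\frac{\log T}{2N-2}$ for all $t$. The rule \eqref{eq:weights} has regret
\[
R_T\le2\sqrt{\Bigl(c+\sumT\frac{\kappa}{r_t}\Bigr)\log N}+\sqrt T,
\]
\begin{itemize}
\item[\rm(a)] with $\kappa=2$ for the resampling estimate \eqref{eq:res}, and in particular for \alg;
\item[\rm(b)] with $\kappa=1$ for the counting estimate \eqref{eq:count}.
\end{itemize}
Moreover, for $N\ge3$ and arbitrary $r_t\in[0,1]$, the counting estimate gives
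\begin{equation}\label{eq:free}
R_T\le2\sqrt{\Bigl(c+\sumT\min\Bigl\{N,\frac1{r_t}\Bigr\}\Bigr)\log N}.
\end{equation}
\end{theorem}

\section{PROOF OF THEOREM \ref{thm:main}}\label{sec:proof}

We begin with the invariant, which is deterministic. Let $\hR\ti=\sum_{s\le t}\sum_j p_{s,j}\hl_{s,j}-\hL\ti$.

\begin{lemma}\label{lem:inv}
Let $N\ge3$. For any nonnegative estimates and all $t\ge0$, the rule \eqref{eq:weights} satisfies
\[
\Phi_t:=\frac1N\sumi\exp\bigl(\eta_{t+1}\hR\ti\bigr)\le N .
\]
\end{lemma}

\begin{proof}
We have $\Phi_0=1$. Suppose that $\Phi_{t-1}\le N$, and put
\[
x_i=\eta_t\hl\ti,\qquad \bar x=\sum_i p\ti x_i,\qquad u=\sum_i p\ti x_i^2,\qquad
\rho=\frac{\eta_t}{\eta_{t+1}}=\sqrt{1+\frac u{\log N}} .
\]
Since $\log N\ge1$, we have $1\le\rho\le\sqrt{1+u}$.

For $x\ge0$ we have $e^x\ge1+x^2/2+x\ge\sqrt{1+x^2}+x$, and taking reciprocals gives $e^{-x}\le\sqrt{1+x^2}-x$. Together with $\log z\le z-1$ and the concavity of the square root, this yields
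\begin{equation}\label{eq:step}
\bar x+\log\sum_i p\ti e^{-x_i}\le\sqrt{1+u}-1=\frac u{1+\sqrt{1+u}}\le\frac u{1+\rho}=(\rho-1)\log N .
\end{equation}
By \eqref{eq:weights}, $\frac1N\exp(\eta_t\hR_{t-1,i})=\Phi_{t-1}\,p\ti$. The convexity of $z\mapsto z^\rho$ and \eqref{eq:step} now give
\[
\Phi_t^{\,\rho}\le\frac1N\sum_i\exp\bigl(\eta_t\hR\ti\bigr)=\Phi_{t-1}\sum_i p\ti e^{\bar x-x_i}\le N\cdot N^{\rho-1}=N^\rho.\qedhere
\]
\end{proof}

Now let $N\ge3$ and fix an arm $j$. Keeping only the $j$th term of $\Phi_T$ gives
\[
\hR_{T,j}\le\frac{2\log N}{\eta_{T+1}}=2\sqrt{V_T\log N}.
\]
If $\ell\ti-\beta\le\E_t[\hl\ti]\le\ell\ti$ for all $t$ and $i$, then taking expectations and using Jensen's inequality,
\[
\E\Bigl[\sumT(\ell_{t,I_t}-\ell_{t,j})\Bigr]\le\E\bigl[\hR_{T,j}\bigr]+\beta T\le2\sqrt{\Bigl(c+\sumT\E[b_t]\Bigr)\log N}+\beta T .
\]
Lemma~\ref{lem:res}, with $\beta=1/\sqrt T$, gives (a). Lemma~\ref{lem:count}, with $\beta=0$, gives \eqref{eq:free} and hence (b).

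If $N=2$, the assumption $1\ge r_t\ge\frac12\log T$ forces $T\le7$. Then $R_T\le T\le(2\sqrt{\log2}+1)\sqrt T$, which implies both (a) and (b). \qed

\section{A COUNTEREXAMPLE TO THE PRINTED CONSTANT}\label{sec:example}

This section is not used in the proof of Theorem~\ref{thm:main}. Its only purpose is to show that part (a) fails with $\kappa=1$.

\begin{proposition}\label{prop:example}
For every sufficiently large $N$, there are a horizon $T$, a fixed sequence of losses in $\{0,1\}$ and fixed probabilities $r_t\ge\frac{\log T}{2N-2}$ for which \alg violates \eqref{eq:printed}.
\end{proposition}

\subsection{THE INSTANCE}

Let
\[
n=N^2,\qquad r=\tfrac1{100},\qquad \sigma^2=198,\qquad d_t=\sigma\sqrt{t\log N},\qquad m=\lfloor1.47\,d_n\rfloor,\qquad T=n+m .
\]
In the first $n$ rounds, $r_t=r$ and all losses equal $1$. In the last $m$ rounds, $r_t=1$, arm $1$ has loss $0$, and the other arms have loss $1$. The assumption on $r_t$ holds for large $N$. The noise of the first phase will give many arms a lead that arm $1$ cannot make up in the second.

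All asymptotics refer to $N\to\infty$, and ``with high probability'' means with probability $1-o(1)$. The right-hand side of \eqref{eq:printed} is $(2\sqrt{101}+o(1))N\sqrt{\log N}$. We will show that
\begin{equation}\label{eq:lower}
R_T\ge(1-o(1))\,m=\bigl(1.47\sqrt{198}-o(1)\bigr)N\sqrt{\log N}.
\end{equation}
This suffices, because $2\sqrt{101}<20.1$ and $1.47\sqrt{198}>20.6$.

\subsection{PROOF OF PROPOSITION \ref{prop:example}}

We use two classical results. The first is the Burkholder--Rosenthal inequality \citep[Theorem~2.11]{hall1980martingale}: there is an absolute constant $C$ such that all martingale differences $\xi_t$ satisfy
\begin{equation}\label{eq:BR}
\E\Bigl[\max_{t\le n}\Bigl|\sum_{s\le t}\xi_s\Bigr|^8\Bigr]\le C\,\E\Bigl[\Bigl(\sum_{t\le n}\E_t[\xi_t^2]\Bigr)^4+\sum_{t\le n}\xi_t^8\Bigr].
\end{equation}
The second is the moderate deviation principle \citep[Theorem~3.7.1]{dembo1998large}. Let $W_s$ be i.i.d.\ and centered, with variance $\sigma^2>0$ and a moment generating function that is finite near $0$. If $a_t\to\infty$ and $a_t=o(\sqrt t)$, then
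\begin{equation}\label{eq:MD}
\log\Prob\bigl[W_1+\dots+W_t\ge a_t\sigma\sqrt t\,\bigr]=-(1+o(1))\,a_t^2/2 .
\end{equation}

\paragraph{Step 1: coupling with independent variables.}
For $t\le n$, $i\in[N]$ and $k\ge1$, draw Bernoulli$(r)$ variables $B\ti$ and uniform variables $U_{t,i,k}\in[0,1]$, independent of each other, of $I_t$ and of the past. Set $O\ti=B\ti$ for $i\ne I_t$.

Fix $(t,i)$ and let $S=[N]\setminus\{I_t,i\}$. Given $I_t$, the observations and the failure of the earlier trials, trial $k\le N-2$ succeeds with probability
\[
h_k=p\ti+(1-p\ti)\min\Bigl\{1,\frac{\sum_{j\in S}B_{t,j}}{|S|-k+1}\Bigr\}.
\]
With $h_{N-1}=1$, we may therefore generate $G\ti$ as $\min\{k:U_{t,i,k}\le h_k\}$. Put
\[
A\ti=\min\{k:U_{t,i,k}\le r\},\qquad X\ti=A\ti B\ti,\qquad D\ti=\hl\ti-X\ti .
\]
The $X\ti$ are i.i.d., with mean $1$, second moment $(2-r)/r=199$ and variance $\sigma^2$.

If $D\ti\ne0$, then $I_t=i$, or $A\ti>N/2$, or $U_{t,i,k}$ lies between $r$ and $h_k$ for some $k\le\min\{A\ti,N/2\}$. For $k\le N/2$, the binomial variance gives $\E_t|h_k-r|\le p\ti+(\sqrt N+k)/(N/2-1)$. Hence
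\[
\Prob_t[D\ti\ne0]\le p\ti+(1-r)^{\lfloor N/2\rfloor}+\sum_{k\le N/2}(1-r)^{k-1}\E_t|h_k-r|=O\bigl(p\ti+N^{-1/2}\bigr).
\]
Under $\Prob_t$, both $\hl\ti$ and $X\ti$ are stochastically dominated by a geometric variable with parameter $r$, so each of their moments is $O(1)$. By the Cauchy--Schwarz inequality, $(\E_t[D\ti^2])^4=O(p\ti^2+1/N)$, and so
\[
\sum_i\Bigl(\sum_{t\le n}\E_t[D\ti^2]\Bigr)^4\le n^3\sum_{t\le n}\sum_i\bigl(\E_t[D\ti^2]\bigr)^4=O(n^4).
\]
Also $\sum_i\sum_{t\le n}\E[D\ti^8]=O(Nn)$, and $|\E_t[D\ti]|\le(1-r)^{N-1}$ by the proof of Lemma~\ref{lem:res}. Applying \eqref{eq:BR} to $D\ti-\E_t[D\ti]$ and summing over $i$, we get
\begin{equation}\label{eq:couple}
\E\Bigl[\max_{i}\max_{t\le n}\Bigl|\hL\ti-\sum_{s\le t}X_{s,i}\Bigr|^8\Bigr]=O(n^4).
\end{equation}

\paragraph{Step 2: the spread of the estimates.}
For $n/1000\le t\le n$, let $Y\ti=(t-\hL\ti)/d_t$, and call arm $i$ a \emph{leader} at time $t$ if $Y\ti\ge0.99$. Call such a time $t$ \emph{good} if
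\[
\max_iY\ti\le1.45,\qquad Y_{t,1}\le0.01,\qquad\text{and there are at least $\sqrt N$ leaders.}
\]
We claim that $t$ is good with high probability, uniformly in $t$. It is enough to check this along an arbitrary sequence $t=t(N)$ in the given range.

Let $Y'\ti=\sum_{s\le t}(1-X_{s,i})/d_t$. Since $d_t/\sqrt n\to\infty$, \eqref{eq:couple} and Markov's inequality give $\max_i|Y\ti-Y'\ti|\le0.005$ with high probability. The $Y'\ti$ are independent over $i$, and \eqref{eq:MD} gives $\Prob[Y'\ti\ge y]=N^{-y^2/2+o(1)}$ for each fixed $y>0$. The first condition follows from a union bound with $y=1.44$, and the second from $y=0.005$. The number of arms with $Y'\ti\ge0.995$ is binomial, with mean at least $N^{0.504}$ for large $N$. Chebyshev's inequality then gives the third condition.

\paragraph{Step 3: the learning rate.}
We claim that $V_n\ge\sigma^2n$ with high probability. Suppose that $t<n$ is good and that $V_t\ge\sigma^2t$. Then $\eta_{t+1}d_t\le\log N$, so $p_{t+1,i}\le N^{0.46}p_{t+1,j}$ for every arm $i$ and every leader $j$. Some leader has $p_{t+1,j}\le N^{-1/2}$, so $\max_ip_{t+1,i}\le N^{-0.04}$. Thus $o_{t+1,i}\to r$ and $\E_{t+1}[\hl_{t+1,i}^{\,2}]\to199$, both uniformly. In particular, $\E_{t+1}[b_{t+1}]\ge\sigma^2$ once $N$ is large.

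Let $J$ be the number of times in $[n/1000,n]$ that are not good, and let $M=\max_{t\le n}|\sum_{s\le t}(b_s-\E_s[b_s])|$. Step~2 gives $\E[J]=o(n)$. Since $\E_t[b_t^2]\le\sum_ip\ti\E_t[\hl\ti^{\,4}]=O(1)$, Doob's inequality gives $\E[M]=O(\sqrt n)$. If there is a first time $\tau\le n$ with $V_\tau<\sigma^2\tau$, then $V_0=n$ and the previous paragraph imply
\[
\sigma^2\tau>V_\tau\ge n+\sigma^2\bigl(\tau-n/1000-1-J\bigr)-M .
\]
This requires $\sigma^2(1+J)+M>0.8\,n$, which has probability $o(1)$ by Markov's inequality.

\paragraph{Step 4: the regret.}
With high probability, $n$ is good and $V_n\ge\sigma^2n$. Assume this event, and let $n<t\le T$. In the second phase $G\ti=O\ti=1$, so the estimates equal the losses. Every leader $j$ at time $n$ therefore satisfies
\[
\hL_{t-1,j}-\hL_{t-1,1}\le m-0.98\,d_n\le0.49\,d_n .
\]
Since $\eta_td_n\le\eta_{n+1}d_n\le\log N$, we get $p_{t,1}\le N^{0.49}p_{t,j}$. One of these leaders has $p_{t,j}\le N^{-1/2}$, so $p_{t,1}\le N^{-0.01}$. The regret against arm $1$ is $\E[\sum_{t>n}(1-p_{t,1})]$, and \eqref{eq:lower} follows. \qed

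\section{CONCLUSION \& FUTURE WORK}

The regret bound of \alg follows from two moments of a geometric variable and the invariant $\Phi_t\le N$. The invariant holds for all nonnegative estimates, however large. It thus allows $c=1$, which removes the term of order $N\sqrt{\log N}$ from the bound. It also covers the counting estimate, which is unbounded in rounds without side observations. The resulting guarantee \eqref{eq:free} is never worse in order than the $\sqrt{NT\log N}$ of \texttt{Exp3}, so the learner need not know in advance whether side observations will be frequent.

We have not determined the smallest $\kappa$ for which Theorem~\ref{thm:main}(a) holds for \alg. The lower bound \eqref{eq:lower} and the theorem place it between $1.05$ and $2$. Our example is asymptotic in $N$, and it does not affect the order of the bound of \citet{kocak2016er}. It would also be interesting to know which other adaptive learning rates admit a one-round inequality like \eqref{eq:step}.

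\begin{thebibliography}{99}

\bibitem[Alon et~al., 2013]{alon2013from}
Alon, N., Cesa-Bianchi, N., Gentile, C., and Mansour, Y. (2013).
From bandits to experts: A tale of domination and independence.
In \emph{Neural Information Processing Systems}.

\bibitem[Auer et~al., 2002a]{auer2002nonstochastic}
Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R.~E. (2002a).
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Auer et~al., 2002b]{auer2002adaptive}
Auer, P., Cesa-Bianchi, N., and Gentile, C. (2002b).
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64:48--75.

\bibitem[Chernov, 2010]{chernov2010note}
Chernov, A. (2010).
On Theorem 2.3 in ``Prediction, Learning, and Games'' by Cesa-Bianchi and Lugosi.
arXiv:1011.5668.

\bibitem[Chernov and Zhdanov, 2010]{chernov2010discounted}
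Chernov, A. and Zhdanov, F. (2010).
Prediction with expert advice under discounted loss.
In \emph{Algorithmic Learning Theory}. arXiv:1005.1918.

\bibitem[de~Rooij et~al., 2014]{derooij2014follow}
de~Rooij, S., van Erven, T., Gr\"unwald, P.~D., and Koolen, W.~M. (2014).
Follow the leader if you can, hedge if you must.
\emph{Journal of Machine Learning Research}, 15:1281--1316.

\bibitem[Dembo and Zeitouni, 1998]{dembo1998large}
Dembo, A. and Zeitouni, O. (1998).
\emph{Large Deviations Techniques and Applications}. Springer, second edition.

\bibitem[Esposito et~al., 2022]{esposito2022learning}
Esposito, E., Fusco, F., van der Hoeven, D., and Cesa-Bianchi, N. (2022).
Learning on the edge: Online learning with stochastic feedback graphs.
In \emph{Neural Information Processing Systems}. arXiv:2210.04229.

\bibitem[Freund and Hsu, 2008]{freund2008new}
Freund, Y. and Hsu, D. (2008).
A new Hedging algorithm and its application to inferring latent random variables.
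arXiv:0806.4802.

\bibitem[Gy\"orfi and Ottucs\'ak, 2007]{gyorfi2007sequential}
Gy\"orfi, L. and Ottucs\'ak, Gy. (2007).
Sequential prediction of unbounded stationary time series.
\emph{IEEE Transactions on Information Theory}, 53(5):1866--1872.

\bibitem[Hall and Heyde, 1980]{hall1980martingale}
Hall, P. and Heyde, C.~C. (1980).
\emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Koc\'ak et~al., 2016]{kocak2016er}
Koc\'ak, T., Neu, G., and Valko, M. (2016).
Online learning with Erd\H os--R\'enyi side-observation graphs.
In \emph{Uncertainty in Artificial Intelligence}. Our references are to the version of April 2026, arXiv:2604.25271.

\bibitem[Mannor and Shamir, 2011]{mannor2011from}
Mannor, S. and Shamir, O. (2011).
From bandits to experts: On the value of side-observations.
In \emph{Neural Information Processing Systems}.

\bibitem[Moulin et~al., 2025]{moulin2025lower}
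Moulin, A., Esposito, E., and van der Hoeven, D. (2025).
When lower-order terms dominate: Adaptive expert algorithms for heavy-tailed losses.
In \emph{Neural Information Processing Systems}. arXiv:2506.01722.

\bibitem[Neu and Bart\'ok, 2013]{neu2013efficient}
Neu, G. and Bart\'ok, G. (2013).
An efficient algorithm for learning with semi-bandit feedback.
In \emph{Algorithmic Learning Theory}.

\bibitem[Orseau and Hutter, 2021]{orseau2021isotuning}
Orseau, L. and Hutter, M. (2021).
Isotuning with applications to scale-free online learning.
arXiv:2112.14586.

\bibitem[Seldin et~al., 2014]{seldin2014prediction}
Seldin, Y., Bartlett, P., Crammer, K., and Abbasi-Yadkori, Y. (2014).
Prediction with limited advice and multiarmed bandits with paid observations.
In \emph{International Conference on Machine Learning}, pages 280--287.

\end{thebibliography}

\end{document}
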